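# Joint M-Best-Diverse Labelings for Arbitrary Metric Energies: A Tight Approximation Ratio under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the joint $M$-best-diverse problem for energies whose pairwise terms are weighted copies of an arbitrary metric on $k$ labels. For two labels, the problem is known to split into $M$ independent minimizations. For general metrics, we determine its worst-case approximability, measuring the objective above its node-wise lower bound. We give a randomized polynomial-time algorithm with ratio $O(\log k\cdot\log\min\{M,k\})$. It applies to every diversity measure that is a sum of concave functions of the label counts at the nodes, including the Hamming distance. Under the Unique Games Conjecture, improving this ratio by more than a constant factor is NP-hard, for all large $k$ and all $M\ge2$. Thus the losses caused by the metric and by diversity multiply. If the labels lie in a normed space of fixed dimension, our ratio is $O(\log k)$ for every $M$.

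## 1 Introduction

The labeling of lowest energy in a graphical model is often not the one a user wants. Batra et al. [2] therefore proposed to compute $M$ labelings that have low energy and differ from each other. Kirillov et al. [13] turned this task into the minimization of one joint objective, which can be solved exactly for submodular energies and suitable diversity measures [14]. For binary submodular energies, Kirillov, Shekhovtsov, Rother and Savchynskyy [15] showed that concave diversity costs nothing: the optimal labelings are nested, and each one solves an ordinary MAP problem.

Many multilabel models for segmentation, stereo and optical flow are not submodular. Their pairwise terms are metrics, and nestedness is lost. A single labeling of such a model can be approximated within $O(\log k)$, where $k$ is the number of labels. We ask how much harder it is to find $M$ diverse labelings.

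The answer is a further factor of $\Theta(\log\min\{M,k\})$ for the worst metric, where the lower bound assumes the Unique Games Conjecture (UGC). For label spaces of bounded dimension, our algorithm does not lose this factor.

**Related work**

The $O(\log k)$ ratio for *metric labeling* follows from Kleinberg and Tardos [16] and the tree embedding of [8]. It also holds relative to the earthmover relaxation [7]. It is optimal under the UGC, by the integrality gap of [11] and the reduction of [18].

The joint problem is itself a metric labeling problem with $k^M$ labels. This view gives a ratio of $O(M\log k)$ in time exponential in $M$. One can instead round a relaxation $M$ times independently. That keeps the factor $O(\log k)$, but it can lose a fraction $1/M$ of the Hamming diversity and a constant fraction of other measures. It also gives no bounded ratio when coinciding labels are heavily penalized. For the methods of [2, 13, 14] on general metrics, we know of no ratio in terms of $k$ and $M$ alone.

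We use ideas from two other areas. In *history-independent allocation*, a set of $M$ items must be placed in $M$ slots so that replacing one item moves few others. Random greedy placement moves $O(\log M)$ items in expectation [3], which is optimal [17]. All moves have the same cost there. *Correlated sampling of fixed-size sets* with constant stretch was recently established in [1, 6], and we use it as a black box.

**Contribution**

• We round fractional label counts to $M$ labelings without changing the expected unary cost or the expected diversity. The pairwise cost grows by a factor $O(\log k\cdot\log\min\{M,\kappa\})$, where $\kappa\le k$ is the doubling constant of the metric. The main new step places labels along a tree so that a change does not multiply from level to level.

• We show that the product $\log k\cdot\log\min\{M,k\}$ is necessary for the worst metric. This holds unconditionally for roundings of our type, and as an NP-hardness result under the UGC.

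## 2 Background and Problem Definition

**Energy Minimization** Let $(\mathcal V,\mathcal F)$ be a graph with edge weights $w_{uv}\ge0$. Let $d$ be a metric on a set $L$ of $k\ge2$ labels. A *metric energy* is

$$E(\boldsymbol y)=\sum_{v\in\mathcal V}\theta_v(y_v)+\sum_{uv\in\mathcal F}w_{uv}\,d(y_u,y_v),\qquad \boldsymbol y\in L^{\mathcal V}.\tag{1}$$

All input numbers are rational. We write $[M]=\{1,\dots,M\}$, and $\|\cdot\|$ is the $\ell_1$ norm.

**Joint-DivMBest Problem** Given $M\ge2$ and $\lambda>0$, the task is to find $\{\boldsymbol y\}=(\boldsymbol y^1,\dots,\boldsymbol y^M)$ minimizing

$$E^M(\{\boldsymbol y\})=\sum_{m=1}^ME(\boldsymbol y^m)-\lambda\Delta^M(\{\boldsymbol y\}).\tag{2}$$

We call the indices $m\in[M]$ *slots*. Each node $v$ carries a tuple $(y_v^1,\dots,y_v^M)$. Its *histogram* $n_v$ records the number $n_v(l)$ of slots with label $l$.

**Node-Wise Diversity** We consider the following measures.

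**Definition 1.** *A diversity measure is* separable concave *if $\Delta^M(\{\boldsymbol y\})=\sum_v\sum_lg_{v,l}(n_v(l))$, where every $g_{v,l}\colon\{0,\dots,M\}\to\mathbb R$ is concave.*

For $k=2$ this is the class treated in [15].

**Example 1.** *The sum of the Hamming distances between all pairs of labelings corresponds to $g_{v,l}(t)=t(M-t)/2$.*

**Example 2.** *The number of distinct labels proposed at a node, summed over all nodes, corresponds to $g_{v,l}(t)=\min\{t,1\}$.*

**Normalization** Since (2) can be negative, a ratio needs a reference point. Put

$$\phi_v(n)=\sum_l\big(\theta_v(l)n(l)-\lambda g_{v,l}(n(l))\big)-c_v,$$

where $c_v$ is chosen so that the minimum over histograms is zero. Up to a constant, (2) equals the nonnegative objective

$$F=\Phi+P,\qquad \Phi=\sum_v\phi_v(n_v),\qquad P=\sum_{uv}w_{uv}\sum_md(y_u^m,y_v^m).\tag{3}$$

**Earthmover Distance** A *fractional histogram* is a vector $x\in\mathbb R^L_{\ge0}$ with sum $M$. Let $W_d(x,x')$ be the least cost of transporting $x$ to $x'$ when moving one unit from $a$ to $b$ costs $d(a,b)$. We extend each $g_{v,l}$ by linear interpolation. Then $\phi_v$ is convex and piecewise linear on fractional histograms.

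**Correlated Sampling** Anari, Haqi and Ma [1] proved the next statement under a hypothesis on covariance matrices. Cesari and Colomboni [6] made it unconditional.

**Theorem 1** ([1, 6]). *There is an absolute constant $c_0$ such that the following holds for all integers $M\le p$. One can define, on a common probability space, a random $M$-subset $A(u)\subseteq[p]$ for every $u\in[0,1]^p$ with sum $M$, such that*

$$\Pr[i\in A(u)]=u_i,\qquad \mathbb E\,|A(u)\triangle A(u')|\le c_0\|u-u'\|.$$

## 3 Approximability of the Joint M-Best-Diverse Problem

**Definition 2.** *The* doubling constant *$\kappa$ of $d$ is the least integer such that every ball can be covered by $\kappa$ balls of half its radius. It satisfies $2\le\kappa\le k$.*

**Theorem 2.** *Let $E$ be a metric energy and let $\Delta^M$ be separable concave. For every $\eta\in(0,1)$, a randomized algorithm finds $\{\boldsymbol y\}$ with*

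$$\mathbb E\,F(\{\boldsymbol y\})\le\min_{\{\boldsymbol z\}}\big[\Phi(\{\boldsymbol z\})+\rho P(\{\boldsymbol z\})\big]+\eta,\qquad \rho=O\big(\log k\cdot\log\min\{M,\kappa\}\big).\tag{4}$$

*In particular, $\mathbb EF\le\rho\min F+\eta$. The running time is polynomial in the input size, $M$ and $\log(1/\eta)$.*

The term $\eta$ accounts only for numerical precision. Inequality (4) does not depend on the normalization, because $\Phi$ has coefficient one on both sides.

**Theorem 3.** *There are absolute constants $c>0$ and $k_0$ with the following property. For every fixed $k\ge k_0$ and $M\ge2$, there is a metric on $k$ labels for which, assuming the UGC, it is NP-hard to approximate $\min F$ within*

$$c\,\log k\cdot\log\min\{M,k\}.$$

*This holds already for the Hamming diversity.*

**Corollary 1.** *If $d$ is induced by a norm on $\mathbb R^p$, then $\rho=O(p\log k)$ for every $M$.*

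Indeed, the usual volume argument gives $\kappa\le5^p$.

The results also cover a more familiar form of the objective.

**Corollary 2.** *Let all unary potentials be nonnegative, and consider*

$$\sum_mE(\boldsymbol y^m)+\lambda\sum_v\sum_{i<j}[\![y_v^i=y_v^j]\!].\tag{5}$$

*The ratio of Theorem 2 holds for (5). If $M\le k/2$, so does the hardness of Theorem 3.*

The first claim holds because (5) is $F$ plus a nonnegative constant. The second is proved in Section 5.

## 4 Algorithmic Solution

**Definition 3.** *A* count-preserving rounding of stretch $\rho$ *is a random map $Y$ from fractional histograms to $L^M$ with two properties:*

1. *The histogram $n$ of $Y(x)$ satisfies $n(l)\in\{\lfloor x(l)\rfloor,\lceil x(l)\rceil\}$ and $\mathbb En=x$.*
2. *$\mathbb E\sum_md(Y_m(x),Y_m(x'))\le\rho\,W_d(x,x')$ for all $x,x'$.*

For two labels, one can round with a shared threshold and sort the tuple. This has stretch 1 and produces nested labelings. The next theorem replaces nestedness for general metrics.

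**Theorem 4.** *Every metric has a count-preserving rounding of stretch $O(\log k\cdot\log\min\{M,\kappa\})$. One sample of it can be evaluated on a list of inputs, with failure probability $\eta'$, in time polynomial in the input size, $M$ and $\log(1/\eta')$.*

*Proof of Theorem 2.* Let $\rho$ be an integer bound on this stretch. Solve the linear program

$$\min_{(x_v)}\ \sum_v\phi_v(x_v)+\rho\sum_{uv}w_{uv}W_d(x_u,x_v).\tag{6}$$

The histograms of any $\{\boldsymbol z\}$ have value at most $\Phi(\{\boldsymbol z\})+\rho P(\{\boldsymbol z\})$ in (6).

Draw $Y$ once, and give node $v$ the tuple $Y(x_v)$. Each summand of $\phi_v$ is linear between consecutive integers, so property 1 gives $\mathbb E\phi_v(n_v)=\phi_v(x_v)$. Property 2 bounds $\mathbb EP$ by the second term of (6). Choose $\eta'$ so that $\eta'\max F\le\eta$.

We need not compute $\kappa$. It suffices to try all integers $\rho\le O(\log^2k)$ and return the best result. □

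The rounding has three stages with independent randomness. Their proofs are in the supplement. Fix $\tau=\max\{8,\lceil4c_0\rceil\}$.

**Stage 1: A Random Tree** A *hierarchy* $T$ is a sequence of successively finer partitions of $L$. Level 0 is $\{L\}$, and the last level $J$ consists of singletons. The parts, called *clusters*, form a rooted tree in which a cluster may have a single child.

Level $j$ has scale $\delta_j=\tau^{-j}\operatorname{diam}(L)$. For $a\ne b$, let $d_T(a,b)=\delta_j$, where $j$ is the last level at which $a$ and $b$ share a cluster. With $d_T(a,a)=0$, this is a metric. We need a bounded-degree variant of the embedding in [8].

**Lemma 1.** *One can sample in polynomial time a hierarchy with $d\le d_T$ and $\mathbb E\,d_T\le O(\log k)\,d$, in which every cluster has at most $\kappa^{O(1)}$ children.*

**Stage 2: Integer Counts** For a vector $x$ on $L$, put $x(C)=\sum_{l\in C}x(l)$ and

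$$\|x\|_T=\sum_{j=1}^J\delta_j\sum_{C\text{ at level }j}|x(C)|.$$

**Lemma 2.** *For every hierarchy there is a random map $x\mapsto n(x)$ from fractional to integer histograms that has property 1 of Definition 3 and satisfies*

$$\mathbb E\|n(x)-n(x')\|_T\le40c_0\|x-x'\|_T.$$

**Stage 3: Slots** It remains to decide which slot receives which label. Suppose each cluster simply divided its slots among its children. One change could then trigger logarithmically many changes at the next level, each of which triggers more. We avoid this by passing actual slots to only one child, the *host*. The other children work on private index sets.

The procedure $\mathrm{Place}(C,S,n)$ receives a cluster $C$, a set $S\subseteq[M]$, and counts $n$ on $C$ with $n(C)=|S|$. It labels the elements of $S$. If $S$ is empty or $C$ is at level $J$, there is nothing to choose.

Otherwise, let $C_1,\dots,C_q$ be the children of $C$. Call the pairs $(i,r)\in[q]\times[M]$ *tokens*, and call $(i,r)$ *present* if $r\le n(C_i)$. The cluster holds a uniformly random ranking of its tokens. Each token holds a uniformly random preference order on $[M]$. These choices are independent, drawn once, and shared by all inputs.

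1. The host $C_h$ is the child that owns the first-ranked present token.
2. The present tokens of the other children are processed in lexicographic order. Each takes its most preferred free element of $S$.
3. For each $i\ne h$, call $\mathrm{Place}(C_i,[n(C_i)],n)$. The element taken by $(i,r)$ receives the label that this call gives to $r$.
4. Call $\mathrm{Place}(C_h,S_{\rm free},n)$ on the elements that remain free.

**Lemma 3.** *Suppose every cluster has at most $q$ children. Let $n'$ arise from an integer histogram $n$ by moving one unit from label $a$ to label $b$. Then $y=\mathrm{Place}(L,[M],n)$ and $y'=\mathrm{Place}(L,[M],n')$ have histograms $n$ and $n'$, and*

$$\mathbb E\sum_md_T(y_m,y_m')\le\big(9+8\ln\min\{M,q\}\big)\,d_T(a,b).$$

## 5 Hard Instances

**Definition 4.** *A* template with gap $\Gamma$ *is a graph $H$ with total edge weight at most 1 and an integer histogram $n_v^*$ at every node, such that:*

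1. *$W_d(n_u^*,n_v^*)\le1$ for every edge $uv$.*
2. *Every assignment of tuples with these histograms has pairwise cost $P\ge\Gamma$.*

**Lemma 4.** *For $k\ge k_0$ and $M\ge2$, some metric on $k$ labels, with all nonzero distances at least 1, has a template with gap $\Gamma=\Omega(\log k\cdot\log\min\{M,k\})$. If $M\le k/2$, its histograms take only the values 0 and 1.*

The labels are the vertices of an expander. Replacing one of $M$ random labels by a fresh one disturbs $\Omega(\log M)$ slots. By expansion, so does moving that label along a single edge. Each disturbed slot typically jumps a distance $\Omega(\log k)$.

A count-preserving rounding of stretch $\rho$ labels a template at expected cost at most $\rho$. Hence the dependence of Theorem 4 on $k$ and $M$ is optimal without any complexity assumption.

The next lemma adapts the reduction of Manokaran et al. [18] so that it preserves prescribed histograms.

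**Lemma 5.** *Fix a template as in Lemma 4. Given a weighted graph with a prescribed histogram at every node, it is NP-hard under the UGC to distinguish two cases:*

- *some assignment with these histograms has $P\le2$;*
- *every such assignment has $P\ge\Gamma/2$.*

*Proof of Theorem 3 and of the hardness in Corollary 2.* Take an instance of Lemma 5 with histograms $n_v^*$. Use the Hamming diversity, and set $\lambda=\Gamma$ and $\theta_v(l)=-\lambda n_v^*(l)$. Then

$$\phi_v(n)=\frac\lambda2\sum_l\big(n(l)-n_v^*(l)\big)^2.$$

This is zero at $n_v^*$ and at least $\Gamma$ at every other histogram. So it is hard to distinguish $\min F\le2$ from $\min F\ge\Gamma/2$.

For (5) with $M\le k/2$, instead let $\theta_v$ be $0$ on the support of $n_v^*$ and $\lambda$ elsewhere. The cost of a node is again zero at $n_v^*$ and at least $\Gamma$ otherwise. □

## 6 Conclusion and Outlook

For metric energies and separable concave diversity, the normalized joint $M$-best-diverse problem has worst-case approximation ratio $\Theta(\log k\cdot\log\min\{M,k\})$, with hardness under the UGC. The extra factor in our algorithm is also bounded by the doubling dimension $\log_2\kappa$ of the labels, up to a constant.

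The algorithm solves a linear program and has large constants, and we have not evaluated it experimentally. It remains open whether graph cuts alone can achieve the same guarantee, and whether our dependence on $\kappa$ is optimal when $\kappa$ is much smaller than $k$.

# Supplementary Materials

Section 7 proves Lemmas 1–3 and Theorem 4. Section 8 proves Lemmas 4 and 5.

## 7 Upper Bound

### 7.1 Proof of Lemma 1

We use the random partitions of [5, 8], with their centers moved to a net. Choose $J$ so that $\delta_J$ is smaller than every nonzero distance.

For a level $j\ge1$, put $r=\delta_j$. Fix a maximal set of labels with pairwise distances greater than $r/16$. Map each label $a$ to a point $p(a)$ of this net within distance $r/16$.

Draw a uniformly random order of $L$ and an independent uniform radius $R\in[r/4,r/2]$. Assign each label $b$ to $p(a)$, where $a$ is the first label with $d(p(a),b)\le R$. Level $j$ is obtained by splitting the clusters of level $j-1$ according to the assigned net points. Its clusters have diameter at most $\delta_j$, so $d\le d_T$.

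The children of a cluster at level $j-1$ correspond to distinct net points in a ball of radius $(\tau+1)r$. This ball is covered by $\kappa^{O(1)}$ balls of radius $r/32$, each containing at most one net point. This bounds the number of children.

Now fix distinct labels $b,b'$ at distance $t\le r/16$. Put

$$s_a=\min\{d(p(a),b),\,d(p(a),b')\},$$

and rank the labels by increasing $s_a$. If $b$ and $b'$ are assigned to different net points, then the first label $a$ in the random order with $s_a\le R$ also satisfies $R<s_a+t$. For a label of rank $i$, this has probability at most $(4t/r)/i$.

Such a label satisfies $3r/16<s_a\le r/2$. Every label in the ball $B(b,r/8)$ has $s\le3r/16$, and every label with $s\le r/2$ lies in $B(b,r)$. Summing over the possible ranks bounds the probability of separation by

$$\frac{4t}r\ln\frac{|B(b,r)|}{|B(b,r/8)|}.$$

A first separation at level $j$ gives $d_T(b,b')=\tau\delta_j$. If it occurs at a level with $\delta_j<16t$, this is less than $16\tau t$. Over the other levels the logarithms telescope, because $\tau\ge8$. Therefore

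$$\mathbb E\,d_T(b,b')\le(16+4\ln k)\,\tau t.\qquad□$$

### 7.2 Proof of Lemma 2

**Rounding a vector with integer sum.** Let $z\in\mathbb R^q_{\ge0}$ have integer sum $N\le M$. Put $z_0=M-N$ and

$$u_{i,r}=\min\{1,\max\{0,z_i-r+1\}\},\qquad 0\le i\le q,\quad r\in[M].$$

Apply Theorem 1 to $u$. For $i\ge1$, let $\hat z_i$ count the selected pairs with first coordinate $i$.

Then $\hat z_i\in\{\lfloor z_i\rfloor,\lceil z_i\rceil\}$ and $\mathbb E\hat z=z$. Since $z_0$ is an integer, $\hat z$ has sum $N$. For two inputs, possibly with different sums, $\|u-u'\|\le2\|z-z'\|$. Hence

$$\mathbb E\|\hat z-\hat z'\|\le2c_0\|z-z'\|.\tag{7}$$

**Splitting a rounded total.** Let $\xi\in\mathbb R^q_{\ge0}$ have sum $s\le M$. Let $N\in\{\lfloor s\rfloor,\lceil s\rceil\}$ be random with mean $s$. Write $f$ and $f_i$ for the fractional parts of $s$ and $\xi_i$, and put $\sigma=f(1-f)$. For $f\ne0$, define

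$$\beta_i=\min\{(1-f)f_i,\ f(1-f_i)\},\qquad \omega=\beta/\|\beta\|,\qquad z=\xi+(N-s)\,\omega.$$

For $f=0$, put $z=\xi$ and let $\omega$ be any probability vector.

We first show that $\|\beta\|\ge\sigma$. Consider Gomory's mixed-integer function

$$\psi(t)=\min_{a\in\mathbb Z}\max\{(1-f)(t-a),\,-f(t-a)\}.$$

It is subadditive, because the inner maximum is sublinear in $t-a$. Since $\beta_i=\psi(\xi_i)$, we get $\|\beta\|\ge\psi(s)=\sigma$.

It follows that $f\omega_i\le f_i$ and $(1-f)\omega_i\le1-f_i$. Also, $\omega_i=0$ when $f_i=0$. Thus $\lfloor\xi_i\rfloor\le z_i\le\lceil\xi_i\rceil$. Moreover, $z$ has sum $N$ and mean $\xi$.

For a second vector $\xi'$, we claim that

$$\min\{\sigma,\sigma'\}\,\|\omega-\omega'\|\le4\|\xi-\xi'\|.\tag{8}$$

If the closed interval between $s$ and $s'$ contains an integer, then $\sigma\le|s-s'|$, and (8) follows from $\|\omega-\omega'\|\le2$.

Otherwise, move along the segment from $\xi$ to $\xi'$. Each $\beta_i$ is Lipschitz along it, including where $\xi_i$ crosses an integer. Almost everywhere,

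$$|\dot\beta_i|\le|\dot\xi_i|+|\dot s|\,\frac{\beta_i}\sigma,\qquad\text{and so}\qquad \|\dot\omega\|\le\frac{2\|\dot\beta\|}{\|\beta\|}\le\frac{4\|\dot\xi\|}\sigma.$$

The function $\sigma$ is concave along the segment, so it is at least its smaller endpoint value. Integration proves (8).

For real numbers $\alpha,\alpha'$ we have

$$\|\alpha\omega-\alpha'\omega'\|\le|\alpha-\alpha'|+\min\{|\alpha|,|\alpha'|\}\,\|\omega-\omega'\|.$$

Apply this with $\alpha=N-s$ and $\alpha'=N'-s'$. Since $\mathbb E|N-s|=2\sigma$, inequality (8) gives, for any coupling of $N$ and $N'$,

$$\mathbb E\|z-z'\|\le10\|\xi-\xi'\|+\mathbb E|N-N'|.\tag{9}$$

**Recursion.** Give the root the count $M$. At a cluster with count $N$, let $\xi$ list the values $x(C_i)$ of its children. Form $z$, and give the children the counts $\hat z$, using a separate independent sampler for this cluster. By induction, the count of each cluster $C$ is an unbiased rounding of $x(C)$ to a neighboring integer.

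For two inputs $x,x'$, put

$$e_j=\sum_C\mathbb E|n(C)-n'(C)|,\qquad a_j=\sum_C|x(C)-x'(C)|,$$

where both sums run over level $j$. Then $e_0=0$. Inequalities (7) and (9) give $e_j\le20c_0a_j+2c_0e_{j-1}$. Multiplying by $\delta_j$ and summing yields

$$\mathbb E\|n-n'\|_T\le20c_0\|x-x'\|_T+\frac{2c_0}\tau\,\mathbb E\|n-n'\|_T.$$

The lemma follows from $\tau\ge4c_0$. □

### 7.3 Proof of Lemma 3

By induction, Place produces the requested counts. Put $\Lambda=\ln\min\{M,q\}$.

The *cost* of two inputs at a cluster is the sum of $d_T$ between their outputs, taken over the slots common to both. An *insertion* is a pair of inputs $(S,n)$ and $(S\cup\{s\},n+\mathbf 1_l)$, where $s\notin S$ and $\mathbf 1_l$ is a unit vector. Let $b_j$ be the largest expected cost of an insertion at level $j$. Then $b_J=0$.

A *swap* replaces one element of $S$ and keeps $n$. Its two inputs are insertions into a common smaller input, so its expected cost is at most $2b_j$.

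We prove that

$$b_j\le(2+2\Lambda)\,\delta_j+3b_{j+1}.\tag{10}$$

Consider an insertion at a cluster of level $j$, with $l\in C_i$ and $t=|S|\ge1$.

**Choice of the host.** The hosts can differ only if the new token is ranked first among the $t+1$ present tokens. This has probability $1/(t+1)$ and costs at most $t\delta_j$. Its expected contribution is therefore at most $\delta_j$.

From now on, fix a ranking for which both inputs have the same host $C_h$, and put $t_h=n(C_h)\ge1$.

**Movement of tokens.** We use the standard coupling of random greedy placements, as in [3]. Suppose a token is processed in two runs whose free sets are $A$ and $A'=A\cup\{a\}$. It takes different slots only if $a$ is its favorite in $A'$, which has probability $1/|A'|$. In either case, the larger free set afterwards is again the smaller one plus one element.

First add the slot $s$ without adding a token. Before the successive tokens are processed, the larger free set has sizes $t+1,\dots,t_h+2$. The expected number of moved tokens is therefore at most

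$$\sum_{r=t_h+2}^{t+1}\frac1r\le\ln\frac t{t_h}.$$

The final free set gains one element.

If $i\ne h$, next add the new token. The runs agree until it is processed. Afterwards their free sets differ by one element, so the same bound applies. The final free set loses one element.

**Recursive calls.** If $i=h$, the host sees an insertion. If $i\ne h$, the child $C_i$ sees an insertion, and the host sees a swap or no change. All other children receive unchanged inputs. The randomness below the cluster is independent of these inputs, so the recursive calls have total expected cost at most $3b_{j+1}$.

These calls account for every slot of $S$ that keeps its token or stays with the host. The remaining slots are those vacated by a moved token, and at most one slot lost by the host. Each costs at most $\delta_j$.

Finally, the host of the smaller input is $C_r$ with probability $n(C_r)/t$. Hence $\mathbb E\ln(t/t_h)$ is the entropy of a distribution on at most $\min\{M,q\}$ values, and it is at most $\Lambda$. This proves (10). Since $\tau\ge6$, induction gives

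$$b_j\le4(1+\Lambda)\,\delta_j.$$

**A unit move.** Let $C$ be the lowest common cluster of $a$ and $b$, at level $j$. Its proper ancestors see the same child totals under $n$ and $n'$, so they make the same choices. Both runs therefore call $C$ with the same set $S$, which is independent of the randomness at and below $C$. They also map $S$ to the same final slots and agree on all other slots.

Choose $s\in S$. Both inputs at $C$ are insertions into $(S\setminus\{s\},n-\mathbf 1_a)$. Including the slot $s$, the expected cost is at most $2b_j+\delta_j\le(9+8\Lambda)\,d_T(a,b)$. □

### 7.4 Proof of Theorem 4

Sample $T$ and put $Y(x)=\mathrm{Place}(L,[M],n(x))$. Property 1 follows from Lemma 2.

Any integer histogram $n$ can be turned into any other $n'$ by unit moves of total $d_T$-length at most $(\tau/2)\|n-n'\|_T$. To see this, match surplus units to missing units from the leaves upwards. At a cluster of level $j$, at most $\frac12\sum_i|n(C_i)-n'(C_i)|$ new pairs are matched, each at distance $\tau\delta_{j+1}$. Lemma 3 and the triangle inequality give

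$$\mathbb E\sum_md(Y_m(x),Y_m(x'))\le O(\log\min\{M,\kappa\})\cdot\mathbb E\|n(x)-n(x')\|_T.$$

By Lemma 2, the last expectation is at most $40c_0\,\mathbb E\|x-x'\|_T$.

Summing a geometric series gives $\|\mathbf 1_a-\mathbf 1_b\|_T\le d_T(a,b)$. Apply this to an optimal transport plan for $W_d(x,x')$. Lemma 1 then yields $\mathbb E\|x-x'\|_T\le O(\log k)\,W_d(x,x')$, which proves property 2.

The tree has polynomial size, and Place visits each cluster at most once. The sampler of Theorem 1 reveals coordinates in a shared random order. It compares shared uniform thresholds with conditional probabilities of the maximum-entropy distribution having the given marginals.

That distribution can be approximated within total variation $\varepsilon$ by one of the form $\Pr[A]\propto\prod_{i\in A}\mu_i$, in time polynomial in the input size and $\log(1/\varepsilon)$ [20]. Its conditional probabilities are computed by dynamic programming. In dimension $p$, the approximation changes the output with probability $O(p\varepsilon)$. Thresholds and radii need only polynomially many random bits. A union bound over all calls gives the stated running time. □

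## 8 Lower Bound

### 8.1 Replacing One Label

A bound of order $\log M$ for the following quantity is due to Li, Liang, Yu and Zhou [17]. We need an explicit average-case form that is already nontrivial for two slots, and we prove it by a midpoint argument.

**Lemma 6.** *Let $M_0$ be a power of two, and let $|X|\ge2M_0$. For every $M_0$-subset $S\subseteq X$, fix a bijection $y_S\colon[M_0]\to S$. Let $D_j$ be the expected number of slots in which $y_S$ and $y_{S'}$ differ, for a uniformly random pair with $|S\setminus S'|=j$. Then*

$$D_1\ge1+\tfrac14\log_2M_0.$$

*Proof.* Choose a uniform pair $S,S''$ with $|S\setminus S''|=2j\le M_0$. Let $S'$ consist of $S\cap S''$, a random half of $S\setminus S''$, and an independent random half of $S''\setminus S$. Both $(S,S')$ and $(S',S'')$ are then uniform pairs at distance $j$.

Call a slot $m$ a *detour* if $y_{S'}(m)\notin\{y_S(m),y_{S''}(m)\}$. Comparing the three tuples slot by slot gives

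$$2D_j\ge D_{2j}+\mathbb E[\text{number of detours}].$$

The arcs $y_S(m)\to y_{S''}(m)$ form cycles and $2j$ disjoint paths from $S\setminus S''$ to $S''\setminus S$. Consider a path with $\ell$ arcs. With probability $1/4$, neither endpoint belongs to $S'$. Its $\ell$ slots must then receive distinct labels, but only $\ell-1$ labels of the path are available. So one of these slots is a detour.

Thus $D_j/j\ge D_{2j}/(2j)+1/4$. The claim follows from $D_{M_0}=M_0$. □

### 8.2 Proof of Lemma 4

Let $K$ be the largest square not exceeding $k/2$. There is an 8-regular multigraph on a set $X$ of $K$ vertices whose normalized spectral gap is at least an absolute rational constant $\gamma>0$ [9, 10]. Equivalently, every Euclidean-valued function $f$ on $X$ satisfies

$$\mathbb E\|f(a)-f(a')\|_2^2\ge\gamma\,\mathbb E\|f(a)-f(a'')\|_2^2.\tag{11}$$

Here $a$ is uniform, $a'$ is a random neighbor of $a$, and $a''$ is an independent uniform vertex.

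Let $d$ be the shortest-path metric of this graph. Let $M_0$ be the largest power of two not exceeding $\min\{M,K^{1/8}\}$. For large $k_0$ we have $M_0\ge2$. We first construct a template with $M_0$ slots.

**The template.** Its nodes are the $M_0$-subsets of $X$, with their indicator vectors as histograms. Draw $a\in X^{M_0}$ and $i\in[M_0]$ uniformly. Obtain $a'$ by moving $a_i$ to a random neighbor.

If $a$ and $a'$ each have distinct entries, join their underlying sets. The weight of an edge is the probability of generating it. The total weight is at most 1, and adjacent histograms have earthmover distance at most 1.

**Many slots change.** Fix any assignment $(y_S)$ with the prescribed histograms. For a tuple $a$ with distinct entries and underlying set $S$, define a permutation $\pi_a$ by

$$y_S(m)=a_{\pi_a(m)}.$$

For other tuples, let $\pi_a$ be the identity. Write $\operatorname{ham}(\pi,\pi')$ for the number of slots in which two permutations differ.

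Obtain $a''$ from $a$ by resampling $a_i$ uniformly. With probability at least $1/2$, all $M_0+1$ labels involved are distinct. Conditioned on this, the two underlying sets form a uniform pair at distance 1. If $\pi_a(m)=\pi_{a''}(m)\ne i$, then slot $m$ has the same label in both sets. At most one slot has $\pi_a(m)=i$, so Lemma 6 gives

$$\mathbb E\operatorname{ham}(\pi_a,\pi_{a''})\ge\tfrac12(D_1-1)\ge\tfrac18\log_2M_0.$$

The quantity $\operatorname{ham}$ is half the squared Euclidean distance between permutation matrices. Fix $i$ and all other entries of $a$, apply (11), and average. This gives

$$\mathbb E\operatorname{ham}(\pi_a,\pi_{a'})\ge\frac\gamma8\log_2M_0.\tag{12}$$

**Most changes are long.** Let $R=\lfloor\frac12\log_8K\rfloor\ge1$. A ball of radius $R$ has at most $2\sqrt K$ vertices. Therefore, except with probability $M_0^2/\sqrt K$, the entries of $a$ are pairwise more than $R$ apart.

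In that case, $a$ and $a'$ define an edge. Every slot with $\pi_a(m)\ne\pi_{a'}(m)$ contributes at least $R$ to its cost. By (12),

$$P\ge R\left(\frac\gamma8\log_2M_0-\frac{M_0^3}{\sqrt K}\right)\ge\frac\gamma{16}R\log_2M_0=:\Gamma.$$

The second inequality holds for large $k_0$, since $M_0^3/\sqrt K\le K^{-1/8}$. Thus $\Gamma=\Omega(\log k\cdot\log\min\{M,k\})$.

**Padding.** Add $k-K\ge k/2$ *remote* labels, each at distance $D$ from every other label. Choose $D\ge\operatorname{diam}(X)$ so large that $D$ times the smallest positive edge weight is at least $\Gamma$.

Add the same $M-M_0$ units on remote labels to every histogram, using distinct labels if $M\le k/2$. Adjacent histograms still have earthmover distance at most 1.

An assignment of cost less than $\Gamma$ would have to keep the remote labels in the same slots throughout each connected component. Deleting those slots would give an assignment with $M_0$ slots and cost less than $\Gamma$, a contradiction. □

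### 8.3 Proof of Lemma 5

**Tools.** A unique game consists of a left-regular bipartite graph on $A\cup B$ and a permutation $\pi_{ab}$ of $[Q]$ for every edge. A map $\ell\colon A\cup B\to[Q]$ satisfies the edge $ab$ if $\ell(a)=\pi_{ab}(\ell(b))$. The value of the game is the largest fraction of edges that can be satisfied. The UGC [12] states that for every $\zeta>0$ there is a $Q$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

Let $\Omega$ be the group of permutations of $[M]$. For uniform $\xi\in\Omega^Q$, let $\xi'$ be obtained by resampling each coordinate independently with probability $\varepsilon$. For a function $f$ on $\Omega^Q$, the low-degree influence $\operatorname{Inf}_i^{\le D}(f)$ is the sum of the squared norms of its Efron–Stein components that involve coordinate $i$ and at most $D$ coordinates in total.

We use the following consequence of the Majority Is Stablest theorem on finite product spaces [19].

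> For every $\nu\in(0,1/2)$ there is $c_\nu>0$ with this property. For every $\varepsilon\in(0,1/2]$ there are $D$ and $\iota>0$, independent of $Q$, such that every $f\colon\Omega^Q\to[0,1]$ with $\mathbb Ef\in[\nu,1-\nu]$ and $\max_i\operatorname{Inf}_i^{\le D}(f)\le\iota$ satisfies
> $$\mathbb E\big[f(\xi)(1-f(\xi'))\big]\ge c_\nu\sqrt\varepsilon.\tag{13}$$

Indeed, that theorem bounds the left side from below, up to an arbitrarily small error, by the corresponding quantity for a Gaussian halfspace. The latter is of order $\sqrt\varepsilon$.

**The reduction.** Let $|H|$ be the number of template nodes. Put $\nu=\min\{1/M!,1/8\}$. Choose $\varepsilon$ to be the fourth power of a small positive rational, such that

$$c_\nu\varepsilon^{-1/4}\ge4\Gamma,\qquad 3|H|\,M\operatorname{diam}(L)\,\varepsilon^{1/4}\le1.$$

This fixes $D$ and $\iota$. We choose $\zeta\le\varepsilon$ last.

For every template node $v$, fix a tuple $r_v$ with histogram $n_v^*$. Transport between integer histograms has an integral optimum. So each template edge $e=uv$ has a permutation $g_e\in\Omega$ with

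$$\sum_md\big(r_u(m),r_v(g_e(m))\big)\le1.$$

Create a node $(b,v,\xi)$ with histogram $n_v^*$ for every $b\in B$, template node $v$ and $\xi\in\Omega^Q$. Draw a uniform $a\in A$, two independent random neighbors $b,b'$ of $a$, and $\xi,\xi'$ as above. Distribute edge weight according to this experiment in two ways.

1. For each template edge $e=uv$, put total weight $w_e$ between $(b,u,\xi)$ and $(b,v,g_e\xi)$. Here $g_e$ multiplies every coordinate from the left.
2. For each template node $v$, put total weight $\varepsilon^{-3/4}$ between $(b,v,\xi\circ\pi_{ab})$ and $(b',v,\xi'\circ\pi_{ab'})$.

Since $k$, $M$ and $Q$ are constants, the construction has polynomial size.

**Completeness.** Suppose $\ell$ satisfies at least a fraction $1-\zeta$ of the edges. Give $(b,v,\xi)$ the tuple $r_v\circ\xi_{\ell(b)}$. Edges of the first type cost at most 1 in total.

The endpoints of a random edge of the second type differ with probability at most $2\zeta+\varepsilon\le3\varepsilon$. By the choice of $\varepsilon$, these edges also cost at most 1. Hence $P\le2$.

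**Soundness.** Suppose the game has value at most $\zeta$, but some assignment $y$ with the prescribed histograms has $P<\Gamma/2$. For each tuple $t$ with histogram $n_v^*$, define

$$f_{a,v,t}(\xi)=\Pr_b\big[y(b,v,\xi\circ\pi_{ab})=t\big],$$

where $b$ is a random neighbor of $a$. We divide $A$ into three classes.

Call $a$ *influential* if $\operatorname{Inf}_i^{\le D}(f_{a,v,t})>\iota$ for some $v,t,i$, and give it such a label $i$. For each $b\in B$, list the coordinates that have low-degree influence at least $\iota/2$ on some indicator $[\![y(b,v,\cdot)=t]\!]$. The low-degree influences of an indicator sum to at most $D$, so the list has at most $2D|H|M!/\iota$ entries. Label $b$ randomly from its list, or arbitrarily if the list is empty.

Influences are convex and at most 1. Thus, for an influential $a$ with label $i$, at least a fraction $\iota/2$ of its neighbors list $\pi_{ab}^{-1}(i)$. In expectation, we satisfy at least a fraction $\iota^2/(4D|H|M!)$ of the edges at $a$. Choose $\zeta$ below one eighth of this number. Then at most a fraction $1/8$ of $A$ is influential.

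Call $a$ *mixed* if it is not influential and, for some $v$, no tuple has $\mathbb Ef_{a,v,t}\ge1-\nu$. The most likely tuple at that $v$ has probability in $[\nu,1-\nu]$, so (13) applies to it. Distinct tuples are at distance at least 1. Conditioned on a mixed $a$, the edges of the second type therefore cost at least $c_\nu\varepsilon^{-1/4}\ge4\Gamma$. Since $P<\Gamma/2$, at most a fraction $1/8$ of $A$ is mixed.

For each remaining $a$ and each $v$, some tuple $t_{a,v}$ has probability at least $1-\nu$. These tuples form an assignment of the template, so they cost at least $\Gamma$ there. On an edge of the first type, both endpoints carry these tuples with probability at least $1-2\nu\ge3/4$. Consequently,

$$P\ge\frac34\cdot\frac34\,\Gamma>\frac\Gamma2,$$

a contradiction. □
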